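\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Lattice Decoding of Aliased Bins:\\ Removing the Factor of Two from Noiseless Fast MRI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peeling decoders for sparse Fourier recovery spend at least two samples on each coefficient, one for its value and one for its location. For random signals that are $K$-sparse in the $1$-stage Haar basis, the smearing analysis of Chandrasekher, Ocal and Ramchandran gives $2.63K$ samples. We show that when the samples are noiseless and known to high precision, the locations cost almost nothing.

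Suppose first that the support is uniformly random, that the values are independent and bounded with bounded densities, and that the length $n$ has bounded prime factors. For every orthonormal wavelet with finite filters, any number of stages and $K\ge\log^6 n$, we recover the signal with high probability from $K+o(K)$ DFT samples, in time $K\,\mathrm{polylog}\,n$ and at polylogarithmic precision. For complex values the leading constant is optimal.

We then find the exact sample threshold for worst-case signals. With one random off-grid offset, $K+1$ consecutive Fourier samples recover any fixed $K$-sparse signal with high probability, in time and precision polynomial in $n$. The basis may be any basis with entries of polynomial bit length in a fixed number field, and the decoder need not know it. No non-adaptive scheme with $K$ linear measurements has this guarantee.
\end{abstract}

\section{Introduction}

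The problem is easiest to describe as a weighing game. There are $f$ bins, each with slots numbered $0,\dots,N-1$. Balls are hidden in $K$ of the $fN$ slots, chosen uniformly at random, and every ball has a weight drawn from a continuous distribution. The player gathers information under three rules:
\begin{enumerate}[label={R\arabic*)},itemsep=0em]
\item Before seeing anything, the player writes down a list of $N$th roots of unity.
\item For each $w$ on the list, each bin reports the sum of $\alpha w^t$ over its balls, where $\alpha$ is the weight of the ball and $t$ is its slot.
\item Every report costs one unit.
\end{enumerate}
The player wins by naming every occupied slot and every weight. Two questions arise:
\begin{enumerate}[itemsep=0em]
\item The weights alone are $K$ unknowns. How much more must be paid to learn the slots?
\item Does the answer change if the player has only time nearly linear in $K$?
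\end{enumerate}

This game is one stage of the FFAST architecture~\cite{ffast}, with one report for each Fourier sample. FFAST uses two reports to decode a bin holding one ball, and Prony's method uses $2r$ reports for a bin holding $r$ balls. In both cases the unknown slots double the cost. In magnetic resonance imaging (MRI) the signal is sparse in a wavelet basis, and there is a second loss: a coefficient is smeared over neighboring bins. Chandrasekher, Ocal and Ramchandran~\cite{cor} analyzed peeling in the presence of smearing and obtained $2.63K$ samples for the $1$-stage Haar wavelet.

Both losses can be avoided. To see why, suppose that the weights $\alpha_1,\dots,\alpha_r$ in a bin are already known and that $N$ is even. The single report at $w=-1$ is $\sum_i\pm\alpha_i$. Since the weights are generic, this number determines all $r$ signs, and lattice reduction finds them in polynomial time. One report therefore gives one bit of \emph{every} slot number in the bin. We will see that lattice reduction also gets the process started, from $r+1$ reports. A large bin can thus be decoded from $r+o(r)$ reports. Large bins have nearly equal loads, so one stage is enough, and a single stage can be aligned with the wavelet so that nothing is smeared. Table~\ref{tab:compare} shows the outcome.

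\begin{table}[h]
\centering
\caption{Noiseless recovery of a $K$-sparse signal of length $n$ from Fourier samples. The first three rows count arithmetic operations. The last two count bit operations for accuracy $n^{-O(1)}$.}
\label{tab:compare}
\begin{tabular}{l p{7.3cm} l l}
\toprule
Method & Setting & Samples & Time\\
\midrule
Prony & all signals, standard basis & $2K$ & $\poly(K,\log n)$\\
FFAST~\cite{ffast} & random signals, standard basis, $K=O(n^{1/3})$ & $2.45K$ & $O(K\log K)$\\
Smearing~\cite{cor} & random signals, $1$-stage Haar & $2.63K$ & $O(K\log K)$\\
Theorem~\ref{thm:fast} & random signals, orthonormal finite filters, any depth; $n$ has bounded prime factors, $K\ge\log^6n$ & $K+o(K)$ & $K\,\mathrm{polylog}\,n$\\
Theorem~\ref{thm:exact} & any fixed signal, unknown basis of polynomial bit length over a fixed number field; random off-grid offset & $K+1$ & $\poly(n)$\\
\bottomrule
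\end{tabular}
\end{table}

\subsection{Related Work}

Prony's method is reviewed in~\cite{dragotti}. Ghazi et al.~\cite{ghazi} apply it inside aliased bins. Chen, Cheng and Sun~\cite{chen} apply it to wavelets one scale at a time, and we treat the coarsest scales in the same spirit. Passing from one periodization of a sparse vector to the next is the strategy of Plonka et al.~\cite{plonka}, where each step costs about as many samples as there are non-zero entries. The observation that a modulus divisible by the block length causes no smearing is from~\cite{cor}.

It is known that $K+1$ random Gaussian measurements determine a fixed $K$-sparse vector if exhaustive search is allowed~\cite{baron}. When $K$ is proportional to $n$, message passing attains $K+o(n)$ measurements with spatially coupled Gaussian matrices~\cite{djm}. We know of no earlier algorithm that goes below $2K$ Fourier samples for complex signals of sublinear sparsity in time nearly linear in $K$.

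Our main tool is the LLL algorithm~\cite{lll}, used to find integer relations as in~\cite{lo,hjls}. Lattice methods are known to recover signals with \emph{discrete} values from very few measurements; see Gamarnik, K{\i}z{\i}lda\u{g} and Zadik~\cite{gkz} and, for DFT samples, Levinson and Viviano~\cite{lv}. Andoni et al.~\cite{andoni} use them to find discrete nuisance parameters under Gaussian measurements. In our setting the values are continuous, and the discrete object we look for is the annihilating filter. Theorem~\ref{thm:exact} replaces this filter by a difference operator that annihilates a subspace. That idea is familiar from Gabidulin codes~\cite{gabidulin}, and the determinant involved is the folded Wronskian of~\cite{gk}.

\subsection{Main Results and Organization of the Paper}

Section~\ref{sec:main} shows how to decode a bin with generic weights and few collisions from barely more reports than balls. Section~\ref{sec:wavelets} turns to wavelets and proves three results.

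Theorem~\ref{thm:fast} concerns uniformly random supports and values with bounded densities, a quantitative form of the model of~\cite{ffast}. It lowers the constant $2.63$ to $1+o(1)$, for all orthonormal finite filters and all depths, when $K\ge\log^6n$ and $n$ has bounded prime factors. Such lengths include the powers of two, and the products $2^a3^b5^c$ of three co-prime factors. Theorem~\ref{thm:exact} removes all randomness from the signal and reaches $K+1$ samples for algebraic bases, at the price of a random off-grid offset and time polynomial in $n$. Theorem~\ref{thm:lower} gives the matching lower bounds. Section~\ref{sec:conclusion} lists open problems, and the appendices contain the deferred proofs.

All results assume exact sparsity. Theorem~\ref{thm:fast} needs polylogarithmically many correct bits per sample, and Theorem~\ref{thm:exact} needs polynomially many. The exponents are large, and we make no claim of practical speed.

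\section{Main Results}
\label{sec:main}

Write $\omega_m=e^{2\pi \mathrm{i}/m}$, and let $\mu_m$ be the group of $m$th roots of unity. A vector $(c_j)$ over $\Z[\omega_m]$ has \emph{height at most $A$} if it can be written as $c_j=\sum_{l<m}c_{jl}\omega_m^l$ with integers satisfying $\sum_{j,l}|c_{jl}|\le A$. The same term applies to a single element. Table~\ref{tab:notation} lists our parameters. The constant $C_0\ge1$ will be a bound on the density of the weights. Note that $\log A_*$ and $\log(1/\gamma)$ are both $r^{O(1)}$.

\begin{table}[h]
\centering
\caption{Notation for the bin decoder}
\label{tab:notation}
\begin{tabular}{l p{12.5cm}}
\toprule
$n,\ P,\ \nu$: & The signal length $n\ge2$, its largest prime factor, and $\nu=\lceil\log_2n\rceil$\\
$q,\ r$: & $q=4\nu$, and an integer $r\ge Pq$ that bounds the number of balls in a bin\\
$m_*,\ A_*$: & $m_*=P^2r^2$ and $A_*=4^{(2r+1)m_*+r}$\\
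$\gamma$: & The largest power of $1/2$ with $1/\gamma\ge C_0\,n^2m_*A_*^{m_*}\bigl(n(2A_*+1)^{m_*}\bigr)^r$\\
$\eta_0$: & $\gamma/(32A_*)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}
\label{def:good}
Let $N$ divide $n$. A \emph{bin of length $N$} is a polynomial $Y(w)=\sum_i\alpha_iw^{t_i}$ with distinct $t_i\in\{0,\dots,N-1\}$ and $|\alpha_i|\le1$. Its terms are called \emph{balls}. Let $M_0$ be the least divisor of $N$ that is at least $r^2$, or $M_0=N$ if $N<r^2$. Thus $M_0\le Pr^2$. A ball is \emph{crowded} if another ball has the same slot modulo $M_0$. The bin is \emph{good} if:
\begin{enumerate}[label={G\arabic*)},itemsep=0em]
\item it has at most $r$ balls;
\item at most $q$ of them are crowded;
\item $\bigl|\sum_ic_i\xi_i\alpha_i\bigr|\ge\gamma$ whenever $m\le m_*$, every $\xi_i$ lies in $\mu_n$, and the $c_i\in\Z[\omega_m]$ each have height at most $A_*$ and are not all zero.
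\end{enumerate}
\end{definition}

\subsection{Finding Relations among the Reports}

We use lattice reduction in the following standard form. It does not require a short relation to be unique.

\begin{lemma}
\label{lem:lll}
Let $v\in\C^s$, let $A,Q$ be positive integers, and put $A'=4^sA$. Given $A$ and Gaussian integers $\tilde v_j$ with $|\tilde v_j-Qv_j|\le1$, one can compute in polynomial time at most $s$ vectors $c^{(i)}\in\Z^s$ such that:
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item $\|c^{(i)}\|_1\le A'$ and $|c^{(i)}\cdot v|\le2A'/Q$ for every $i$;
\item every $c\in\Z^s$ with $c\cdot v=0$ and $\|c\|_1\le A$ is an integer combination of the $c^{(i)}$, with coefficients of absolute value at most $(A')^s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:lll}.
\end{proof}

In a good bin, a short relation that holds approximately must hold exactly, and for each ball separately. To state this, let $m\le m_*$ and consider at most $2r+1$ numbers of the form
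\begin{equation}
\label{eq:form}
v_j=\sum_ia_{ji}\,\xi_i\alpha_i,\qquad a_{ji}\in\mu_m\cup\{0\},\quad\xi_i\in\mu_n .
\end{equation}
A vector $(c_j)$ over $\Z[\omega_m]$ is a \emph{formal relation} if $\sum_jc_ja_{ji}=0$ for every ball $i$.

\begin{lemma}
\label{lem:formal}
Suppose that the bin is good. Given only $m$ and the numbers $v_j$ to within $\eta_0$, one can compute in time $r^{O(1)}$ a list of formal relations whose integer span contains every formal relation of height at most $4^r$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:lll} to the numbers $\omega_m^lv_j$, $0\le l<m$, with $A=4^r$ and $Q=4A_*/\gamma$. The accuracy $\eta_0=1/(8Q)$ is enough to form its input, and $A'\le A_*$. Each output represents a vector $(c_j)$ of height at most $A_*$ with
\[
\Bigl|\sum_i\Bigl(\sum_jc_ja_{ji}\Bigr)\xi_i\alpha_i\Bigr|=\Bigl|\sum_jc_jv_j\Bigr|\le\gamma/2 .
\]
Each inner sum has height at most $A_*$, so by G3 they all vanish. Conversely, a formal relation satisfies $\sum_jc_jv_j=0$, so part (b) applies to it if its height is at most $4^r$.
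\end{proof}

\subsection{Decoding a Good Bin}

For a divisor $M$ of $N$, let $T_M\subseteq\{0,\dots,M-1\}$ be the set of occupied residues modulo $M$. For $\tau\in T_M$, let $y_\tau$ be the total weight of the balls with $t_i\equiv\tau\pmod M$. By G3 we have $|y_\tau|\ge\gamma$. We first find $T_M$ and the $y_\tau$ for $M=M_0$. We then multiply $M$ by one prime at a time, in a fixed order, until $M=N$. Equalities in $\Z[\omega_m]$ are tested exactly, by reduction modulo the $m$th cyclotomic polynomial.

\paragraph{The first step.}
Take the $r+1$ reports
\[
v_k=Y(\omega_{M_0}^k)=\sum_i\omega_{M_0}^{kt_i}\alpha_i,\qquad0\le k\le r .
\]
They have the form~\eqref{eq:form} with $m=M_0$ and $\xi_i=1$. A vector $(c_k)$ is a formal relation exactly when the polynomial $C(Z)=\sum_kc_kZ^k$ vanishes at $\omega_{M_0}^\tau$ for all $\tau\in T_{M_0}$. One such polynomial is
\[
\prod_{\tau\in T_{M_0}}(Z-\omega_{M_0}^\tau).
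\]
It has height at most $2^r$ and no other zeros, and it lies in the span of the list from Lemma~\ref{lem:formal}. The common zeros of that list are therefore exactly the points $\omega_{M_0}^\tau$ with $\tau\in T_{M_0}$. Testing the $M_0$ candidates gives $T_{M_0}$, and a Vandermonde system then gives the $y_\tau$.

\paragraph{From $M$ to $pM$.}
Suppose that $T_M$ and the $y_\tau$ are known, where $M_0\mid M$, $p$ is prime and $pM\mid N$. Put $\xi=\omega_{pM}$ and $\tau_i=t_i\bmod M$. Then $\xi^{t_i}=\sigma_i\xi^{\tau_i}$ for some $\sigma_i\in\mu_p$, and the pair $(\tau_i,\sigma_i)$ determines $t_i$ modulo $pM$. We combine $q+1$ new reports with the weights we already have:
\begin{align*}
v_k&=Y(\xi\omega_{M_0}^k)=\sum_i\sigma_i\omega_{M_0}^{k\tau_i}\,\xi^{\tau_i}\alpha_i, &&0\le k\le q,\\
v'_\tau&=\xi^\tau y_\tau=\sum_{i:\,\tau_i=\tau}\xi^{\tau_i}\alpha_i, &&\tau\in T_M .
\end{align*}
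These are at most $2r+1$ numbers of the form~\eqref{eq:form}, with $\xi_i=\xi^{\tau_i}$ and $m=pM_0\le m_*$. The roots of unity of large order have been absorbed into the $\xi_i$, so the lattice stays small however large $M$ becomes. A vector with entries $c_k$ and $-c'_\tau$ is a formal relation exactly when
\begin{equation}
\label{eq:digit}
\sigma_i\,C(\omega_{M_0}^{\tau_i})=c'_{\tau_i}\quad\text{for every ball }i,\qquad\text{where }C(Z)=\sum_kc_kZ^k .
\end{equation}

Call $\tau$ \emph{resolved} if some relation on the list from Lemma~\ref{lem:formal} has $c'_\tau\ne0$. By~\eqref{eq:digit}, all balls in a resolved class have the same $\sigma_i$, and we find it by trying the $p$ possibilities. Such a class passes, with its weight $y_\tau$, to a known residue modulo $pM$.

We claim that the class of every uncrowded ball is resolved. Let $C(Z)=\prod_\rho(Z-\omega_{M_0}^\rho)$, where $\rho$ runs over the distinct residues modulo $M_0$ of the crowded balls. By G2 its degree is at most $q$. Define the $c'_\tau$ by~\eqref{eq:digit}. This is consistent: if two balls share a class modulo $M$, both are crowded and both give $c'_\tau=0$. We obtain a formal relation of height at most $(r+1)2^q\le4^r$, in which $c'_{\tau_i}\ne0$ for every uncrowded ball $i$. It lies in the span of the list, which proves the claim.

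At most $q$ classes remain, and they split into at most $pq$ candidate residues modulo $pM$. Take the further reports $Y(\xi^k)$, $0\le k<pq$. Subtract the resolved classes and solve a Vandermonde system for the weights of the candidates. An empty candidate has weight $0$, and an occupied one has weight at least $\gamma$ in absolute value. Thresholding at $\gamma/2$ completes the step.

\paragraph{Cost and precision.}
There are at most $\nu$ steps after the first, so the number of reports is at most
\[
r+1+\nu(q+1+Pq)\le r+7P\nu^2 .
\]
The evaluation points do not depend on the contents of the bin.

Each Vandermonde system has at most $r$ nodes, all in $\mu_n$. Distinct nodes are at least $4/n$ apart, so the coefficients of each Lagrange polynomial have absolute sum at most $n^r$. Allowing for the subtraction and for rounding, one step multiplies the largest error by at most $\Gamma=2(r+1)n^r$. Put $B=\lceil\log_2(\Gamma^{\nu+1}/\eta_0)\rceil=r^{O(1)}$. If the reports are accurate to $2^{-b-B}$, then by induction all errors stay below $2^{-b}\eta_0$. Hence every use of Lemma~\ref{lem:formal} and every threshold test is valid. We have proved the following.

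\begin{lemma}
\label{lem:bin}
For every divisor $N$ of $n$ there is an explicit set $S_N\subseteq\mu_N$, with $|S_N|\le r+7P\nu^2$, that has the following property for all $b\ge1$. Given the values on $S_N$ of a good bin of length $N$ to within $2^{-b-B}$, one can find its slots exactly, and its weights to within $2^{-b}$, in $(r+b)^{O(1)}$ bit operations.
\end{lemma}

\section{Application to the Recovery of Sparse Wavelet Representations}
\label{sec:wavelets}

We identify a signal $x\in\C^n$ with the polynomial $X(z)=\sum_{t<n}x_tz^t$. A \emph{Fourier sample} is a value $X(z)$ with $|z|=1$. It is a \emph{DFT sample} if $z\in\mu_n$.

\subsection{Random Signals: $K+o(K)$ Samples}

Fix two polynomials $H$ and $G$, the wavelet filters, such that
\[
U(z)=\frac1{\sqrt2}\begin{pmatrix}H(z)&G(z)\\H(-z)&G(-z)\end{pmatrix}
\]
is unitary for $|z|=1$. Their taps are assumed available to the working precision. The Haar filters are $(1\pm z)/\sqrt2$. Let $2^J$ divide $n$, and put $n_j=n/2^j$. The periodic $J$-stage transform of $X_0=X$ is defined by
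\begin{equation}
\label{eq:wavelet}
X_{j-1}(z)=H(z)X_j(z^2)+G(z)D_j(z^2),\qquad z\in\mu_{n_{j-1}},\quad1\le j\le J,
\end{equation}
where $X_j$ and $D_j$ have degree less than $n_j$. The $n$ wavelet coefficients are the coefficients of the \emph{subbands} $D_1,\dots,D_J,X_J$. The case $J=0$ is ordinary sparsity.

\begin{definition}
\label{def:random}
In a \emph{random $K$-sparse signal}, the support of the wavelet coefficients is a uniformly random set of size $K\ge1$. Given the support, the values $\alpha_i$ are independent, $|\alpha_i|\le1$, and $\Pr(|\alpha_i-w|\le\rho)\le C_0\rho$ for all $w\in\C$ and $\rho>0$.
\end{definition}

This allows any bounded density on the unit disc or on $[-1,1]$. Fix $0<\varepsilon\le1$ and let $R=\lceil100P\nu^2/\varepsilon^2\rceil$. List the prime factors of $n$ in non-decreasing order, with multiplicity. Let $f$ be the largest product of an initial segment of this list with $K/f\ge R$, and let $f=1$ if $K<R$. Set
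\[
N=n/f,\qquad\lambda=\max(R,K/f),\qquad r=\lceil(1+\varepsilon/2)\lambda\rceil .
\]
Then $R\le\lambda\le PR$, $f\lambda\le K+R$ and $r\ge Pq$. Every set in Lemma~\ref{lem:bin} has size at most
\begin{equation}
\label{eq:size}
(1+\varepsilon/2)\lambda+8P\nu^2\le(1+\varepsilon)\lambda .
\end{equation}
Let $a$ be the largest integer with $a\le J$ and $2^a\mid f$. Since the factors of two were listed first, either $a=J$ or $f=2^a$.

\paragraph{Fine scales.}
For $0\le j\le a$ put $f_j=f/2^j$. For $1\le j\le a$, split $D_j$ into $f_j$ \emph{fine bins} of length $N$:
\begin{equation}
\label{eq:split}
D_j(z)=\sum_{\beta<f_j}z^\beta\,Y_{j,\beta}(z^{f_j}).
\end{equation}
If $a=J$, split $X_J$ in the same way.

Fix $w\in\mu_N$ and let $Z_j=\{z:z^{f_j}=w\}\subseteq\mu_{n_j}$. For $1\le j\le a$, squaring maps the pairs $\{z,-z\}$ of $Z_{j-1}$ bijectively onto $Z_j$. By~\eqref{eq:wavelet},
\begin{equation}
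\label{eq:invert}
\begin{pmatrix}X_j(z^2)\\D_j(z^2)\end{pmatrix}
=\frac1{\sqrt2}\,U(z)^*\begin{pmatrix}X_{j-1}(z)\\X_{j-1}(-z)\end{pmatrix}.
\end{equation}
So the $f$ DFT samples on $Z_0$ give $X_j$ and $D_j$ on $Z_j$ for all these $j$. The set $Z_j$ is a coset of $\mu_{f_j}$, and on it~\eqref{eq:split} reads $D_j(z)=\sum_\beta z^\beta Y_{j,\beta}(w)$. An inverse DFT of length $f_j$ now gives every $Y_{j,\beta}(w)$.

Thus $f$ samples give one report from every fine bin, as in rule R2, and no coefficient is smeared. With a mixed-radix FFT this takes $O(Pf\nu)$ arithmetic operations and amplifies errors by $n^{O(1)}$.

\paragraph{Coarse scales.}
If $a<J$, we treat each of $D_{a+1},\dots,D_J,X_J$ as a single \emph{coarse bin}. There are at most $\nu+1$ of them, and their lengths divide $n/2^a=N$. We decode them in this order, after the fine bins.

Suppose that $D_1,\dots,D_{j-1}$ are known and that we want $X_{j-1}$ at a point $z_{j-1}\in\mu_{n_{j-1}}$. Unitarity gives $|H(z)|^2+|H(-z)|^2=2$. Hence for $i=j-1,\dots,1$ we can choose a square root $z_{i-1}$ of $z_i$ with $|H(z_{i-1})|\ge1/2$. These choices depend only on the filter. Starting from the single DFT sample $X(z_0)$, compute
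\[
X_i(z_i)=\frac{X_{i-1}(z_{i-1})-G(z_{i-1})D_i(z_i)}{H(z_{i-1})},\qquad i=1,\dots,j-1 .
\]
This requires evaluating at most $K$ known terms, and it amplifies errors by $O(2^jK)=O(n^2)$. By~\eqref{eq:invert}, two such samples give $D_j$ and $X_j$ at any prescribed point of $\mu_{n_j}$. So a report from a coarse bin costs at most two samples.

\medskip
It remains to check that Lemma~\ref{lem:bin} applies to all of these bins.

\begin{lemma}
\label{lem:good}
For a random $K$-sparse signal, all fine and coarse bins are good with probability $1-O(1/n)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:good}.
\end{proof}

\begin{theorem}
\label{thm:fast}
Fix the filters $H,G$ and the constant $C_0$. Let $P$ be the largest prime factor of $n$, let $2^J$ divide $n$, let $0<\varepsilon\le1$, and put $\ell=P\lceil\log_2n\rceil/\varepsilon$. There are an explicit non-adaptive set of at most
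\[
(1+\varepsilon)K+O(P^2\varepsilon^{-2}\log^3n)
\]
DFT samples and a deterministic decoder with the following property. With probability $1-O(1/n)$ over a random $K$-sparse signal, for every $b\ge1$, the decoder finds the support exactly and the values to within $2^{-b}$. It needs the samples to within $2^{-b-\ell^{O(1)}}$ and uses $K(\ell+b)^{O(1)}$ bit operations.
\end{theorem}
\begin{proof}
Assume that all bins are good, and decode each one by Lemma~\ref{lem:bin}. By~\eqref{eq:size}, the fine bins use at most $f(1+\varepsilon)\lambda\le(1+\varepsilon)K+2R$ samples. The coarse bins use at most $4(\nu+1)\lambda=O(P^2\nu^3/\varepsilon^2)$.

There are at most $\nu+2$ successive phases: one for all the fine bins and one for each coarse bin. A phase loses $O(\nu)$ bits in forming its reports and $B$ bits in decoding them. Since $r=\ell^{O(1)}$, a precision of $b+(\nu+2)(B+O(\nu))=b+\ell^{O(1)}$ bits suffices.

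There are at most $K+\nu+1$ bins, and each is decoded in time $(\ell+b)^{O(1)}$. Forming all the reports takes $K\ell^{O(1)}$ arithmetic operations and evaluations of roots of unity at the working precision.
\end{proof}

For bounded $P$, $K\ge\log^6n$ and $\varepsilon=1/\log_2n$, this gives $K+O(K/\log n)$ samples. The time is $K\,\mathrm{polylog}\,n$ for any polylogarithmic $b$.

\subsection{Arbitrary Signals: $K+1$ Samples}

We now let the signal be arbitrary. Its values may then satisfy short relations of their own, so the randomness has to come from the sampling. Let $1\le K<n$ and $\omega=\omega_n$. Draw $\theta$ uniformly from $[0,1)$, put $u=e^{2\pi\mathrm{i}\theta/n}$, and acquire
\begin{equation}
\label{eq:samples}
y_k=X(\omega^ku),\qquad0\le k\le K .
\end{equation}
These are $K+1$ consecutive frequencies on a DFT grid shifted by a fraction of one spacing. We write $y=Sx$.

\begin{definition}
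Fix an algebraic integer $\kappa$ of degree $d$. An \emph{$h$-bit atom} is a vector in $\C^n$ whose entries have the form $\sum_{a<d}c_a\kappa^a$ with integers $|c_a|\le2^h$.
\end{definition}

Suppose that the wavelet filters have algebraic taps, as the Haar and Daubechies filters do. Choose $\kappa$ to generate a field containing the taps, and an integer $g$ that multiplies them into $\Z[\kappa]$. By~\eqref{eq:wavelet}, a basis vector of stage $j$ multiplied by $g^j$ is an $O(j)$-bit atom. So $h=O(\log n)$ covers every depth. The choice $\kappa=1$ covers every rational basis, after clearing denominators.

Let $x$ be a linear combination of at most $K$ atoms with $h$ bits. After discarding dependent atoms and adding standard basis vectors, we may assume that $X$ lies in the span $V$ of exactly $K$ independent atoms $\Psi_1,\dots,\Psi_K$, viewed as polynomials. We use the folded Wronskian criterion (see~\cite{gk}), whose short proof we include.

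\begin{lemma}
\label{lem:wronskian}
If $F_1,\dots,F_m$ are linearly independent polynomials of degree less than $n$, then $\det[F_i(\omega^kz)]_{0\le k<m,\,1\le i\le m}$ is a non-zero polynomial in $z$.
\end{lemma}
\begin{proof}
After an invertible change of basis, the $F_i$ are monic with distinct degrees $d_i<n$. The coefficient of $z^{d_1+\dots+d_m}$ is then the Vandermonde determinant $\det[\omega^{kd_i}]$, which is non-zero.
\end{proof}

On polynomials $F$ of degree less than $n$, define
\begin{equation}
\label{eq:operator}
(\cL^*F)(z)=\det\bigl[\Psi_1(\omega^kz),\ \dots,\ \Psi_K(\omega^kz),\ F(\omega^kz)\bigr]_{0\le k\le K}.
\end{equation}
By Lemma~\ref{lem:wronskian}, the kernel of $\cL^*$ is exactly $V$. Expanding along the last column shows that $\cL^*=\cL_{c^*}$ for an integer vector $c^*$, where in general
\[
(\cL_cF)(z)=\sum_{a<d}\ \sum_{l<n}\ \sum_{j\le Kn}\ \sum_{k\le K}c_{aljk}\,\kappa^a\omega^lz^jF(\omega^kz),
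\]
with all indices starting at zero. The vector $c$ has only $s=dn(Kn+1)(K+1)$ entries. The decoder can form the vector $v=(\kappa^a\omega^lu^jy_k)\in\C^s$, and
\begin{equation}
\label{eq:pairing}
c\cdot v=(\cL_cX)(u).
\end{equation}
In particular $c^*\cdot v=0$.

The decoder applies Lemma~\ref{lem:lll} to $v$ and obtains vectors $c^{(i)}$. It then outputs the least-squares solution $F$ of the linear system
\begin{equation}
\label{eq:system}
SF=y,\qquad\cL_{c^{(i)}}F=0\quad\text{for all }i,
\end{equation}
in which each polynomial identity is imposed coefficient by coefficient. A polynomial that is tiny at the random point $u$ must have tiny coefficients, so $X$ nearly satisfies~\eqref{eq:system}. On the other hand $c^*$ lies in the span of the $c^{(i)}$, so~\eqref{eq:system} forces $F$ into $V$, where the samples determine it. The atoms are never used by the decoder.

\begin{theorem}
\label{thm:exact}
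Fix $\kappa$, and let $1\le K<n$, $h\ge1$ and $0<\delta<1$. Let $x\in\C^n$, with $\|x\|_2\le1$, be any complex linear combination of at most $K$ atoms with $h$ bits, chosen independently of $\theta$. With probability at least $1-\delta$ over $\theta$, the following holds for every $b\ge1$. From $n,K,h,\delta,b,\theta$ and the $K+1$ samples~\eqref{eq:samples}, the decoder computes $\hat x$ with $\|\hat x-x\|_2\le2^{-b}$. Its running time, and the number of bits of $\theta$ and $y$ that it reads, are polynomial in $n$, $h$, $b$ and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
The choice of parameters and the estimates are in Appendix~\ref{app:exact}.
\end{proof}

The theorem also applies to images. If an $m\times m$ image is flattened into a vector of length $m^2$, then $X(z)$ is its two-dimensional Fourier sample at $(z,z^m)$.

\subsection{Lower Bounds on the Number of Samples}

In Theorems~\ref{thm:fast} and~\ref{thm:exact}, neither the sample locations nor the event of success depends on $b$. Letting $b\to\infty$ therefore recovers the signal exactly. In this sense the constant $1$ and the count $K+1$ are both optimal, even among general linear measurements. A \emph{scheme} below is a possibly random complex measurement matrix, independent of the signal, together with an arbitrary measurable decoder that knows the matrix and the basis.

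\begin{theorem}
\label{thm:lower}
Fix any basis of $\C^n$, and let $1\le K<n$.
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item If, given the support, the $K$ values have a density on $\C^K$, then every scheme with fewer than $K$ measurements recovers the signal exactly with probability zero.
\item For every scheme with $K$ measurements and every $\eta>0$, some $K$-sparse signal of norm at most one is recovered exactly with probability at most $1/(n-K+1)+\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

\section{Conclusions and Future Work}
\label{sec:conclusion}

The constant $2.63$ of~\cite{cor} is the product of a factor two for locating the coefficients and an overhead for peeling on a smeared graph. For noiseless random signals whose length has bounded prime factors, both can be removed at a polylogarithmic cost in time and precision. For worst-case signals in an algebraic basis, with a random offset and polynomial time, the threshold is exactly $K+1$.

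Three questions remain open. We do not know whether $(1+\varepsilon)K$ DFT samples are compatible with the $O(K\log K)$ operation count of~\cite{cor}. We do not know whether near-linear time is possible with $K+o(K)$ samples for worst-case supports, which need not load the bins evenly. Finally, it would be valuable to know how few samples a fast decoder can use when each sample has only $O(\log n)$ correct bits.

\appendix

\section{Proofs for the Bin Decoder}

\subsection{Proof of Lemma~\ref{lem:lll}}
\label{app:lll}

Consider the rank-$s$ lattice of the vectors $(c,\operatorname{Re}(c\cdot\tilde v),\operatorname{Im}(c\cdot\tilde v))\in\Z^{s+2}$ with $c\in\Z^s$. The LLL algorithm finds in polynomial time a basis $b_1,\dots,b_s$ whose Gram--Schmidt vectors satisfy
\[
\|b_i\|_2^2\le2^{k-1}\|b_k^*\|_2^2\qquad\text{for all }i\le k;
\]
see~\cite[Propositions 1.6 and 1.26]{lll}. Let $k$ be the largest index with $\|b_k^*\|_2\le2A$, or $k=0$ if there is none. For $i\le k$, output the vector $c^{(i)}$ formed by the first $s$ coordinates of $b_i$.

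For these $i$ we have $\|b_i\|_2\le2^{(s+1)/2}A$. Hence $\|c^{(i)}\|_1\le\sqrt s\,2^{(s+1)/2}A\le A'$ and $Q|c^{(i)}\cdot v|\le|c^{(i)}\cdot\tilde v|+\|c^{(i)}\|_1\le2A'$. This is (a).

Now let $c\cdot v=0$ and $\|c\|_1\le A$. Then $|c\cdot\tilde v|\le A$, so the lattice vector of $c$ has norm at most $2A$. A lattice vector whose last non-zero coordinate in the basis has index $j$ has norm at least $\|b_j^*\|_2$. So $c$ is an integer combination of $c^{(1)},\dots,c^{(k)}$. These vectors are linearly independent, and we may choose $k$ coordinates on which their determinant is a non-zero integer. By Cramer's rule and Hadamard's inequality, each coefficient is at most $(A')^k$ in absolute value. This is (b). \qed

\subsection{Proof of Lemma~\ref{lem:good}}
\label{app:good}

The bins partition the $n$ coefficients, so there are at most $n$ of them. It is enough to show that a given bin fails to be good with probability $O(n^{-2})$. Let $N'\le N$ be its length.

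\emph{G1.} The number of balls is hypergeometric with mean $KN'/n\le\lambda$. Its exponential moments are at most those of the corresponding binomial distribution~\cite[Theorem 4]{hoeffding}. By the Chernoff bound, it exceeds $(1+\varepsilon/2)\lambda$ with probability at most $e^{-\varepsilon^2\lambda/12}\le n^{-2}$.

\emph{G2.} If $M_0=N'$, no ball is crowded. Otherwise $M_0\ge r^2$ and $N'\ge2r^2$. Condition on the number of balls, assumed to be at most $r$, and reveal their slots in a random order. Given the past, a new ball falls into an occupied residue class modulo $M_0$ with probability at most
\[
\frac{rN'/M_0}{N'-r}\le\frac2r .
\]
If this happens $W$ times, at most $2W$ balls are crowded. Moreover
\[
\Pr(W\ge k)\le\binom rk\Bigl(\frac2r\Bigr)^k\le\frac{2^k}{k!}\le e^42^{-k}.
\]
Taking $k=2\nu=q/2$ gives the bound $e^4n^{-2}$.

\emph{G3.} Condition on a support for which G1 holds. Fix $m$, the $\xi_i$ and the $c_i$, with $c_{i_0}\ne0$. The algebraic integer $c_{i_0}$ has at most $m$ conjugates, each of absolute value at most $A_*$, and their product is a non-zero integer. Hence $|c_{i_0}|\ge A_*^{-m_*}$. Conditioning on all values except $\alpha_{i_0}$ gives
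\[
\Pr\Bigl(\Bigl|\sum_ic_i\xi_i\alpha_i\Bigr|<\gamma\Bigr)\le C_0\gamma A_*^{m_*}.
\]
There are at most $m_*\bigl(n(2A_*+1)^{m_*}\bigr)^r$ choices of $m$, $(\xi_i)$ and $(c_i)$. By the definition of $\gamma$, the union bound is at most $n^{-2}$. \qed

\section{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

Here $\poly$ stands for a quantity bounded by a fixed polynomial in $n$, $h$ and $\log(1/\delta)$. The polynomial may depend on $\kappa$, but not on the signal, the atoms, $b$ or $Q$. Norms of polynomials are norms of their coefficient vectors.

\paragraph{Sizes.}
Define the \emph{size} of an element of $\Z[\kappa,\omega][z]$ as the least absolute sum of the integer coefficients in a representation by the monomials $\kappa^a\omega^lz^j$, with $a<d$ and $l<n$. Size is subadditive. There is also an integer $C_\kappa$ with two properties. The size of a product is at most $C_\kappa$ times the product of the sizes. Every conjugate of a constant of size $W$ has absolute value at most $C_\kappa W$. It follows that:
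\begin{enumerate}[label=(\roman*),itemsep=0em]
\item a $k\times k$ determinant whose entries have size at most $W$ has size at most $k!(C_\kappa W)^k$;
\item a non-zero constant of size at most $W$ has absolute value at least $(C_\kappa W)^{-dn}$, because it is an algebraic integer of degree at most $dn$.
\end{enumerate}
Each $\Psi_i(\omega^kz)$ has size at most $nd2^h$. Applying (i) to the cofactors in~\eqref{eq:operator}, we can choose $c^*$ with
\[
\|c^*\|_1\le A:=(K+1)!\,(C_\kappa nd2^h)^K .
\]
The decoder uses this $A$ in Lemma~\ref{lem:lll}, so $A'=4^sA=2^{\poly}$. The value of $Q$ is chosen at the end.

\paragraph{A non-zero minor.}
Let $\mathcal N(z)$ be the matrix of the map that sends $F\in\C^n$ to the coefficients of $\cL^*F$, followed by the values $F(\omega^kz)$, $0\le k\le K$. Only these last $K+1$ rows depend on $z$. The kernel of $\cL^*$ is $V$. By Lemma~\ref{lem:wronskian}, there is a value of $z$ at which the last rows are injective on $V$. So some $n\times n$ minor $\Delta(z)$ of $\mathcal N(z)$ is a non-zero polynomial. Its degree is at most $n^2$. By (i) its size is $2^{\poly}$, and so $\|\Delta\|_1\ge2^{-\poly}$ by (ii).

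\paragraph{The random offset.}
Let $\mathcal F$ consist of $\Delta$ and all non-zero polynomials $\cL_cX$ with $\|c\|_1\le A'$. This family does not depend on $\theta$, $b$ or $Q$. It has at most $\Pi=(2A'+1)^s+1$ members, each of degree at most $n^2$. Put $\tau=\delta/(n^3\Pi)$.

The points of the unit circle within distance $\tau$ of a given complex number form an arc of length at most $\pi\tau$. The point $u$ is uniform on an arc of length $2\pi/n$, so it falls there with probability at most $n\tau/2$. Hence, with probability at least $1-\delta$, the point $u$ is at distance at least $\tau$ from every root of every member of $\mathcal F$. Assume this from now on.

For each such root $\rho$ we have $1+|\rho|\le2+|u-\rho|\le3|u-\rho|/\tau$. A polynomial $\Phi(z)=a\prod_i(z-\rho_i)$ satisfies $\|\Phi\|_1\le|a|\prod_i(1+|\rho_i|)$. Therefore
\begin{equation}
\label{eq:anti}
\|\Phi\|_1\le(3/\tau)^{n^2}|\Phi(u)|=2^{\poly}|\Phi(u)|\qquad\text{for all }\Phi\in\mathcal F .
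\end{equation}

\paragraph{The linear system.}
Write~\eqref{eq:system} as $\mathcal MF=(y,0)$. Lemma~\ref{lem:lll}(a), together with~\eqref{eq:pairing} and~\eqref{eq:anti}, gives $\|\cL_{c^{(i)}}X\|_1\le2^{\poly}/Q$ for every $i$. Thus
\begin{equation}
\label{eq:residual}
\|\mathcal Mx-(y,0)\|_2\le2^{\poly}/Q .
\end{equation}
Next,~\eqref{eq:anti} gives $|\Delta(u)|\ge2^{-\poly}$, and the entries of $\mathcal N(u)$ are at most $2^{\poly}$ in absolute value. By Cramer's rule, every $F\in\C^n$ satisfies
\[
\|F\|_2\le2^{\poly}\bigl(\|\cL^*F\|_2+\|SF\|_2\bigr).
\]
By Lemma~\ref{lem:lll}(b), the operator $\cL^*$ is a combination of the $\cL_{c^{(i)}}$ with coefficients at most $(A')^s=2^{\poly}$ in absolute value. Consequently
\begin{equation}
\label{eq:sigma}
\|F\|_2\le2^{\poly}\|\mathcal MF\|_2\qquad\text{for all }F\in\C^n .
\end{equation}

The decoder replaces $\mathcal M$ and $y$ by rational approximations with errors at most $1/Q$, in operator norm and Euclidean norm respectively. Since $\|x\|_2\le1$, the bound~\eqref{eq:residual} still holds for the approximations. So does~\eqref{eq:sigma}, once $Q\ge2^{\poly}$. The decoder then solves the normal equations exactly. By these two bounds, the solution satisfies $\|\hat x-x\|_2\le2^{\poly}/Q$. Choosing $Q=2^{b+\poly}$ makes this at most $2^{-b}$. All matrices have polynomial dimensions and all input numbers have $b+\poly$ bits, so the computation takes polynomial time. \qed

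\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

(a) Condition on the support and on the randomness of the scheme. The map from the $K$ values to the measurements has a non-trivial kernel. The set of value vectors that are decoded correctly meets each translate of this kernel in at most one point. By Fubini's theorem it has Lebesgue measure zero.

(b) Let $\psi_1,\dots,\psi_n$ be the basis. For a large number $L$, consider the random signal
\[
x=\sum_{i<K}\alpha_i\psi_i+\beta\psi_j .
\]
Here $j$ is uniform in $\{K,\dots,n\}$, the vector $\alpha$ is uniform in a small fixed ball about the origin of $\C^{K-1}$, the phase of $\beta$ is uniform, and $\log|\beta|$ is uniform in $[-2L,-L]$. All of these are independent. If the ball is small enough and $L$ is large, then $\|x\|_2\le1$.

Condition on the randomness of the scheme. Let $E_j$ be the $K\times K$ matrix that takes $(\alpha,\beta)$ to the measurements when the last index is $j$. If $E_j$ is singular, the probability of success given $j$ is zero, as in (a). If $E_j$ and $E_{j'}$ are both non-singular, then, since they share their first $K-1$ columns,
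\[
E_{j'}^{-1}E_j(\alpha,\beta)=(\alpha+\beta w,\ c\beta)
\]
for some $w\in\C^{K-1}$ and $c\ne0$. This map translates $\alpha$ by at most $e^{-L}\|w\|_2$, rotates $\beta$, and shifts $\log|\beta|$ by a constant. It therefore changes the law of $(\alpha,\beta)$ by $o(1)$ in total variation as $L\to\infty$.

So the laws of the measurements, for all $j$ with $E_j$ non-singular, are within $o(1)$ of one another. The events that the decoder's output has last index $j$ are disjoint, so the conditional probabilities of success sum over $j$ to at most $1+o(1)$. The upper limit of the probability of success is thus at most $1/(n-K+1)$. By the reverse Fatou lemma, the same holds after averaging over the randomness of the scheme. For large $L$, some signal in the support of our distribution is therefore recovered with probability at most $1/(n-K+1)+\eta$. \qed

\end{document}
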